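# A Short Convergence Proof for the Bian–Chen Smoothing Neural Network, With a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smoothing neural network of Bian and Chen seeks stationary points of a locally Lipschitz function under affine equality and convex inequality constraints, when the feasible set is bounded and has a Slater point. Their main theorem makes four assertions about each trajectory: the velocity is square integrable, the objective values converge, all accumulation points are Clarke stationary, and the velocity tends to zero. We give a short, self-contained proof of the first three under the original hypotheses, with no level set analysis, hitting time argument, or normal cone calculus. The fourth assertion is false, as an explicit example in the plane shows. It becomes true after a set of times of finite measure is removed.**

***Index Terms*— Barrier function, Clarke stationary point, error bound, neural network, nonsmooth nonconvex optimization, smoothing approximation.**

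## I. Introduction

A neural network for optimization is a dynamical system whose trajectories are meant to approach the solutions of a given problem. Nonsmooth data usually lead to a differential inclusion. One can keep to an ordinary differential equation by smoothing the data and letting the smoothing parameter decay with time.

This paper concerns the network that Bian and Chen [1] designed in this way for the problem

$$\min\ f(x)\qquad\text{such that}\quad Ax=b,\quad g(x)\le 0. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $A$ has full row rank, and the components $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ of $g$ are convex.

Earlier networks for nonsmooth programs, such as those of Forti, Nistri, and Quincampoix [2] and of Bian and Xue [3], are differential inclusions that need a sufficiently large penalty parameter. The network in [1] computes its penalty parameter from the current state. For smooth problems, state-dependent multipliers also appear in the later barrier methods of Gong, Liu, and Liu [4] and of Allibhoy and Cortés [5].

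The main result of [1] is its Theorem 3. For a bounded feasible set with a Slater point, it states that every trajectory $u$ has $\dot u\in L^2(0,\infty)$, that $f(u(t))$ converges, that $\dot u(t)\to0$, and that all accumulation points are Clarke stationary. The only proof we know is the original one. It uses a calculus of smoothing functions, four lemmas, and two preliminary theorems. It also has a gap: in [1, eq. (48)], the derivative of a bounded monotone function is taken to tend to zero. The claim $\dot u(t)\to0$ rests on this step, and stationarity is deduced from that claim.

We make three contributions under the hypotheses of [1].

First, we obtain boundedness and asymptotic feasibility together, by showing that one scalar function never becomes positive. This replaces the level set lemma and the separate boundedness and hitting time arguments of [1, Lemma 3, Ths. 1 and 2].

Second, we derive stationarity from the gradient inequality for the convex smoothed penalty. Normal cones, composition rules for smoothing functions, and upper bounds or limits for the penalty gradients are no longer needed. Neither is the claim $\dot u(t)\to0$.

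Third, we disprove that claim. Thus [1, Th. 3] cannot be proved exactly as printed. We prove all its other assertions in full, together with a corrected form of the false one.

Several ingredients are borrowed, and each is proved below. Lemma 1, the decrease of the penalty at infeasible points, and the idea of bounding the penalty force by the objective gradient to get an energy inequality come from [1]. Contracting toward a Slater point is the argument behind Robinson's error bound [6]; see also [7]. Passing to nearby times of small velocity is a standard device for gradient-like systems; see, for instance, [8, Th. 4.2].

Sections II and III recall the smoothing functions and the network. Section IV states the results, Section V gives the counterexample, and the Appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean norm and $\partial f$ for the Clarke subdifferential. For a function that also depends on a smoothing parameter, $\nabla$ and the prime refer to its first argument.

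## II. Smoothing Approximation

*Definition 1 ([1]):* Let $h:\mathbb R^n\to\mathbb R$ be locally Lipschitz. A function $\tilde h:\mathbb R^n\times(0,\infty)\to\mathbb R$ is a smoothing function of $h$ with constant $\kappa_{\tilde h}\ge0$ if:

1) $\tilde h(x,\mu)$ is continuously differentiable in $x$ and differentiable in $\mu$;
2) $\tilde h(x,\mu)\to h(x)$ as $\mu\downarrow0$, for each $x$;
3) whenever $z_k\to x$, $\mu_k\to0$, and $\nabla\tilde h(z_k,\mu_k)\to\xi$, we have $\xi\in\partial h(x)$;
4) $|\partial\tilde h/\partial\mu|\le\kappa_{\tilde h}$ everywhere.

By the mean value theorem in $\mu$, such a function is jointly continuous and satisfies

$$|\tilde h(x,\mu)-h(x)|\le\kappa_{\tilde h}\mu. \tag{2}$$

We fix smoothing functions with the following properties, all of which are part of the setting of [1, Example 1 and Sec. III].

- $\tilde f$ is any smoothing function of $f$.
- $\tilde g_i$ is a smoothing function of $g_i$ with constant $\kappa$. It is convex in $x$ and nondecreasing in $\mu$.
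- $\tilde\phi$ is a smoothing function of $\max\{0,s\}$ with constant $1$. It is convex in $s$ and nondecreasing in each variable, and $\tilde\phi'(s,\mu)\ge1/2$ for $s>0$.

*Example 1:* Among the smoothing functions of $\max\{0,s\}$ and $|s|$ used in [1] are

$$\tilde\phi(s,\mu)=\begin{cases}\max\{0,s\},&|s|>\mu\\[2pt] \dfrac{(s+\mu)^2}{4\mu},&|s|\le\mu,\end{cases}\qquad \tilde\theta(s,\mu)=\begin{cases}|s|,&|s|>\mu/2\\[2pt] \dfrac{s^2}{\mu}+\dfrac\mu4,&|s|\le\mu/2.\end{cases} \tag{3}$$

Define the penalty and its smoothed version by

$$q(x)=\sum_{i=1}^m\max\{0,g_i(x)\},\qquad \tilde q(x,\mu)=\sum_{i=1}^m\tilde\phi(\tilde g_i(x,\mu),\mu).$$

Then $\tilde q$ is continuous, convex and $C^1$ in $x$, and nondecreasing in $\mu$. With $K=m(1+\kappa)$, monotonicity and (2) give

$$0\le q(x)\le\tilde q(x,\mu)\le q(x)+K\mu. \tag{4}$$

## III. The Neural Network

Let $\mathbb X_1=\{x\mid Ax=b\}$ and $\mathbb X=\{x\in\mathbb X_1\mid g(x)\le0\}$. A point $x^*\in\mathbb X$ is a *Clarke stationary point* of (1) if some $\xi\in\partial f(x^*)$ satisfies $\langle\xi,y-x^*\rangle\ge0$ for all $y\in\mathbb X$. The standing assumptions are the following.

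(A1) There is $\hat x\in\mathbb X_1$ with $\beta:=-\frac14\max_i g_i(\hat x)>0$.

(A2) $\mathbb X$ is bounded.

In [1], (A1) is phrased in terms of an interior point of $\{g\le0\}$, but the network there is defined only when $\beta>0$.

Let $P=I-A^T(AA^T)^{-1}A$ be the orthogonal projector onto $\ker A$. For an arbitrary $x_0\in\mathbb R^n$, put $u_0=Px_0+A^T(AA^T)^{-1}b\in\mathbb X_1$. Choose $\mu_0,\lambda>0$ with

$$\Big(\frac\kappa2+m-1\Big)\mu_0\le\beta,\qquad \lambda\beta\ge\frac{q(u_0)}{\mu_0}+K. \tag{5}$$

This covers the choice in [1], where $\lambda\beta=2q(u_0)/\mu_0+4K$ and the first relation is an equality. It also covers the choice $\mu_0=1$ made there for a single smooth constraint, for which $\kappa=0$.

Set $\nu(t)=\mu_0e^{-t}$, and abbreviate

$$F=P\nabla\tilde f(u,\nu),\qquad Q=P\nabla\tilde q(u,\nu),\qquad d=\|u-\hat x\|.$$

The penalty parameter of [1, eq. (11)] is

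$$\sigma=\frac{\big(|\langle F,Q\rangle|+\lambda\beta\nu\big)d^2}{M^2},\qquad M=\max\{\beta,\|Q\|d\}, \tag{6}$$

and the network [1, eq. (12)] is

$$\dot u=-F-\sigma Q,\qquad u(0)=u_0. \tag{7}$$

A solution on $[0,T)$ is a function $u\in C^1[0,T)$ satisfying (7).

## IV. Existence and Limit Behavior

The smoothing functions are those of Section II. The first theorem gives the conclusions of [1, Ths. 1 and 2], with an explicit rate.

*Theorem 1:* Assume (A1), (A2), and (5), and let $R=\max_{x\in\mathbb X}\|x-\hat x\|$. Every solution of (7) on $[0,T)$, $T\le\infty$, stays in $\mathbb X_1$ and satisfies

$$q(u(t))\le\lambda\beta\nu(t),\qquad \operatorname{dist}(u(t),\mathbb X)\le\tfrac14\lambda R\,\nu(t). \tag{8}$$

In particular, the solutions starting at $u_0$ have a common bound. If the right-hand side of (7) is continuous in $(t,u)$, a solution exists on $[0,\infty)$.

*Remark 1:* The existence proof in [1, Lemma 2] also uses continuity of the right-hand side, without listing it as a hypothesis. It holds when $\nabla\tilde f$ and $\nabla\tilde q$ are jointly continuous. We need it only for existence.

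The main result is the corrected form of [1, Th. 3].

*Theorem 2:* Assume (A1), (A2), and (5). For every solution $u$ of (7) on $[0,\infty)$:

1) $\dot u\in L^2(0,\infty)$;
2) $f(u(t))$ converges, and $\dot u(t)\to0$ as $t\to\infty$ outside a set of finite Lebesgue measure;
3) every accumulation point of $u(t)$ as $t\to\infty$ is a Clarke stationary point of (1).

*Remark 2:* The conclusion differs from that of [1, Th. 3] only by the exceptional set in 2). Example 2 shows that this set cannot be omitted in general. It can be omitted for a given trajectory exactly when $\dot u$ is uniformly continuous. Indeed, a uniformly continuous $L^2$ function on $[0,\infty)$ tends to zero, and a continuous function that tends to zero is uniformly continuous.

The same proof gives the corrected form of [1, Corollary 1].

*Corollary 1:* Suppose that (1) has no inequality constraints and that $f$ has bounded sublevel sets. For any $\mu_0>0$, the conclusions of Theorem 2 hold for every solution on $[0,\infty)$ of $\dot u=-F$, $u(0)=u_0$.

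## V. A Counterexample

*Example 2:* We construct an instance that satisfies all the hypotheses of [1] and has $\|\dot u(k\pi)\|=1$ for $k=0,1,2,\dots$. We use the familiar method of choosing the trajectory first and reading off the objective from it.

*The trajectory.* For $t\in\mathbb R$, let

$$\gamma(t)=\frac1{1+e^t\sin^2t},\qquad z(t)=\int_t^\infty\gamma(\tau)\,d\tau.$$

The integral is finite because

$$\int_{k\pi}^{(k+1)\pi}\gamma(\tau)\,d\tau\le\int_0^\pi\frac{d\tau}{1+e^{k\pi}\sin^2\tau}=\frac{\pi}{\sqrt{1+e^{k\pi}}}.$$

We have $0<\gamma\le1$, and $\gamma\ge1/2$ on $(-\infty,0]$. Hence $z$ is a smooth decreasing diffeomorphism of $\mathbb R$ onto $(0,\infty)$. For $t>0$ we have $\gamma(t)>e^{-t}/2$, so $z(t)>e^{-t}/2$ for $t\ge0$.

*The objective.* For $s\ge0$, let $p(s)=\int_0^s\gamma(z^{-1}(\tau))\,d\tau$. This function is $1$-Lipschitz, smooth on $(0,\infty)$, and increases to infinity. It satisfies $p'(z(t))=\gamma(t)$. On $\mathbb R^2$, with $\tilde\theta$ from (3), put

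$$f(x)=p(|x_1|)+x_2^2,\qquad \tilde f(x,\mu)=p(\tilde\theta(x_1,\mu))+x_2^2.$$

The function $\tilde\theta$ is $C^1$ and positive, with $|\tilde\theta'|\le1$ and $|\partial\tilde\theta/\partial\mu|\le1/4$. So $\tilde f$ satisfies conditions 1), 2), and 4) of Definition 1.

Condition 3) holds at points with $x_1\ne0$, since $\tilde f=f$ near such a point for small $\mu$. At a point $(0,x_2)$, all limits of $\nabla\tilde f$ lie in $[-1,1]\times\{2x_2\}$. This segment is contained in $\partial f(0,x_2)$, because $\nabla f(\pm z(k\pi),x_2)=(\pm1,2x_2)$ and $z(k\pi)\to0$, and $\partial f$ has convex values and a closed graph.

*The constraints.* Take

$$A=(0\ \ 1),\qquad b=0,\qquad \tilde g(x,\mu)=g(x)=\|x\|^2-z(0)^2-2.$$

Then (A1) and (A2) hold with $\hat x=0$. Use $\tilde\phi$ from (3), the value $\mu_0=1$ of [1, Remark 1], the initial point $x_0=(z(0),0)$, and the value of $\lambda$ prescribed in [1].

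*Verification.* Let $u(t)=(z(t),0)$ for $t\ge0$. Since $g(u)\le-2<-\nu$, we have $Q=0$. Since $z(t)>\nu(t)/2$, we have

$$F=(p'(z(t)),0)=(\gamma(t),0)=-\dot u(t).$$

So $u$ solves (7). It is the only solution, since the right-hand side is locally Lipschitz. It converges to the unique minimizer $0$, and yet $\|\dot u(k\pi)\|=\gamma(k\pi)=1$ for all $k\ge0$.

Because $Q=0$ along $u$ and $f$ has bounded sublevel sets, the example also refutes the assertion $\dot u(t)\to0$ in [1, Corollary 1].

## VI. Conclusion

For a bounded feasible set with a Slater point, the analysis of the Bian–Chen network reduces to three estimates: the feasibility bound (8), the energy inequality (11), and the approximate variational inequality (12). They give square integrable velocity, convergence of the objective values, and Clarke stationarity of every accumulation point. Pointwise decay of the velocity can fail, and none of these conclusions depends on it.

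## Appendix

Since $AP=0$, every solution of (7) stays in $\mathbb X_1$. The symmetric matrix $P$ therefore fixes $\dot u$ and $u-y$ for all $y\in\mathbb X_1$. In inner products with these vectors, we may interchange $\nabla\tilde f$ with $F$, and $\nabla\tilde q$ with $Q$.

Definition 1 does not require joint continuity of the derivatives, so we use the upper right Dini derivative $D^+$. Recall that a continuous function with $D^+\le0$ on an interval is nonincreasing there. Suppose that $H(x,\mu)$ is $C^1$ in $x$ and nondecreasing in $\mu$. Then $H(u(t+\tau),\nu(t+\tau))\le H(u(t+\tau),\nu(t))$ for $\tau>0$, and so

$$D^+H(u,\nu)\le\langle\nabla H(u,\nu),\dot u\rangle. \tag{9}$$

Theorem 1 needs one estimate, which is due to Bian and Chen [1, Lemma 1].

*Lemma 1:* If $q(x)>0$ and $0<\mu\le\mu_0$, then $\langle\nabla\tilde q(x,\mu),x-\hat x\rangle\ge\beta$.

*Proof:* Put $s_i=\tilde g_i(x,\mu)$ and $\hat s_i=\tilde g_i(\hat x,\mu)$. By (2) and (5), $\hat s_i\le\kappa\mu-4\beta\le0$. Convexity of $\tilde g_i$ and $\tilde\phi'\ge0$ give

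$$\langle\nabla\tilde q(x,\mu),x-\hat x\rangle\ge\sum_{i=1}^m\tilde\phi'(s_i,\mu)(s_i-\hat s_i).$$

Each term is at least $\tilde\phi(s_i,\mu)-\tilde\phi(\hat s_i,\mu)\ge-\mu$. Some $s_i$ is positive, and its term is at least $(4\beta-\kappa\mu)/2$. The sum is thus at least $2\beta-(\kappa/2+m-1)\mu\ge\beta$. ■

*Proof of Theorem 1:* Let $W=\tilde q(u,\nu)-\lambda\beta\nu$. By (4) and (5), $W(0)\le0$.

At any time when $W>0$, the same relations give $q(u)>(\lambda\beta-K)\nu\ge0$. Lemma 1 then yields $\|Q\|d\ge\beta$, so (6) becomes $\sigma\|Q\|^2=|\langle F,Q\rangle|+\lambda\beta\nu$. By (9),

$$D^+W\le\langle Q,\dot u\rangle+\lambda\beta\nu=-\langle F,Q\rangle-|\langle F,Q\rangle|\le0.$$

The continuous function $W$ is thus nonincreasing on every interval where it is positive, so it never becomes positive. Hence $q(u)\le\tilde q(u,\nu)\le\lambda\beta\nu$.

Now put $\varepsilon=\lambda\nu/4$ and $y=(u+\varepsilon\hat x)/(1+\varepsilon)\in\mathbb X_1$. By convexity,

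$$(1+\varepsilon)g_i(y)\le g_i(u)+\varepsilon g_i(\hat x)\le\lambda\beta\nu-4\beta\varepsilon=0.$$

So $y\in\mathbb X$ and $\|u-y\|=\varepsilon\|y-\hat x\|\le\varepsilon R$, which proves (8).

If the right-hand side of (7) is continuous, Peano's theorem provides a maximal solution. It is bounded by (8), and is therefore defined on $[0,\infty)$. ■

Theorem 2 needs $\nabla\tilde f$ to stay bounded as $\mu\downarrow0$. In [1] this is treated as immediate from condition 3) of Definition 1. That condition speaks only of finite limits, so we supply the reason.

*Lemma 2:* For each ball $B=\{x\mid\|x\|\le\rho\}$, $\rho>0$, there is $L$ such that $\|\nabla\tilde f(\cdot,\mu)\|\le L$ on $B$ for all small $\mu$.

*Proof:* Let $l$ be a Lipschitz constant of $f$ near $B$, so that Clarke subgradients at points of $B$ have norm at most $l$ [9, Prop. 2.1.2]. By condition 3) and compactness, $\|\nabla\tilde f(\cdot,\mu)\|$ omits the value $L=l+2$ on $B$ for all small $\mu$. Since $B$ is connected, it suffices to find one point where this norm is below $L$.

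If $2\kappa_{\tilde f}\mu<\rho$, then by (2) the function $\tilde f(x,\mu)+(l+1)\|x\|$ is larger on the boundary of $B$ than at $0$. It therefore has an interior minimizer, and there $\|\nabla\tilde f\|\le l+1$. ■

*Proof of Theorem 2:* By Theorem 1 and Lemma 2, $u$ and $\nabla\tilde f(u,\nu)$ are bounded on some interval $[t_0,\infty)$. We work on this interval. Since $|\langle F,Q\rangle|d\le\|F\|M$ and $\beta\le M$, (6) gives

$$0\le\sigma\le\big(\|F\|+\lambda\nu d\big)\frac dM. \tag{10}$$

As $M\ge\beta$, the parameter $\sigma$ is bounded. As $M\ge\|Q\|d$, we also have $\|\dot u+F\|=\sigma\|Q\|\le\|F\|+\lambda\nu d$. Squaring and cancelling $\|F\|^2$, we find a constant $C\ge0$ with

$$\|\dot u\|^2+2\langle F,\dot u\rangle\le C\nu. \tag{11}$$

*Assertions 1) and 2).* The function $H=\tilde f+\kappa_{\tilde f}\mu$ is nondecreasing in $\mu$. Let $w=2H(u,\nu)+C\nu$. By (9) and (11),

$$D^+w\le-\|\dot u\|^2.$$

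So both $w$ and $w+\int_{t_0}^t\|\dot u\|^2$ are nonincreasing. By (2), $w=2f(u)+O(\nu)$, which is bounded. Hence $f(u(t))$ converges and $\dot u\in L^2(t_0,\infty)$. On $[0,t_0]$ the velocity is continuous, so 1) follows.

For the exceptional set, choose $T_j$ with $\int_{T_j}^\infty\|\dot u\|^2\le j^{-4}$. The set $\bigcup_{j\ge1}\{t\ge T_j\mid\|\dot u(t)\|>1/j\}$ has measure at most $\sum_j j^{-2}$, and $\dot u(t)\to0$ outside it.

*Assertion 3).* For every $y\in\mathbb X$, (7), the convexity of $\tilde q$, and (4) give

$$\begin{aligned}\langle\dot u+\nabla\tilde f(u,\nu),\,y-u\rangle&=\sigma\langle\nabla\tilde q(u,\nu),u-y\rangle\\&\ge\sigma\big(\tilde q(u,\nu)-\tilde q(y,\nu)\big)\ge-\sigma K\nu.\end{aligned} \tag{12}$$

Let $t_k\to\infty$ and $u(t_k)\to x^*$. By (8), $x^*\in\mathbb X$. Let $\tau_k$ minimize $\|\dot u\|$ on $[t_k,t_k+1]$. By this choice and the Cauchy–Schwarz inequality,

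$$\max\big\{\|\dot u(\tau_k)\|,\ \|u(\tau_k)-u(t_k)\|\big\}\le\Big(\int_{t_k}^{t_k+1}\|\dot u\|^2\Big)^{1/2}\to0.$$

Along a subsequence, the bounded vectors $\nabla\tilde f(u(\tau_k),\nu(\tau_k))$ converge to some $\xi$, and $\xi\in\partial f(x^*)$ by condition 3) of Definition 1. Evaluate (12) at $\tau_k$ and pass to the limit. Since $\sigma$ is bounded, we obtain $\langle\xi,y-x^*\rangle\ge0$ for all $y\in\mathbb X$. ■

*Proof of Corollary 1:* Here $u$ stays in $\mathbb X=\mathbb X_1$. With $H$ as above, (9) gives $D^+H(u,\nu)\le-\|\dot u\|^2$. Thus $f(u)\le H(u,\nu)\le H(u_0,\mu_0)$, and $u$ is bounded. The left-hand sides of (11) and (12) now vanish, and the rest of the proof of Theorem 2 applies with $\sigma=C=0$. ■
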